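# Sharp Growth Rates of Distributed Set-Membership Filtering under Random Bounded Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Cong, Wang, Guay and Dong gave a sufficient condition for the estimates of a Distributed Set-Membership Filter (DSMF) to stay bounded under every noise realization. This paper determines how far the condition can be relaxed when the noise is random. We consider linear systems with a nonsingular system matrix, a fixed graph, exact set operations, and independent noise components that come within $\varepsilon$ of each of their bounds with probability of order $\varepsilon^\alpha$. For a source component whose unobservable dynamics has spectral radius one, we find the exact growth order of the classical DSMF and the corresponding law of the iterated logarithm. Both are governed by a computable index $d$ that counts the noise samples which must be near their bounds together.

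For $\alpha=1$, which includes uniform noise, the known condition (in suitable coordinates) is necessary even for almost sure boundedness. If it fails, the diameter of every DSMF is at least of order $\log\log k$ infinitely often, and this order is attained. Boundedness in mean holds exactly under a strictly weaker condition, beyond which every DSMF has mean diameter at least of order $\sqrt k$. Finally, for a three-state system on a path of length $L$, the classical DSMF has mean diameter of order $k^{1-1/L}$, against $\sqrt k$ for the centralized filter.

**Index Terms:** Distributed set-membership filter, lower bound, random bounded noise, law of the iterated logarithm.

## I. Introduction

In a Distributed Set-Membership Filter (DSMF), each sensor keeps a set that is guaranteed to contain the state, and refines it with its own measurements and the sets of its neighbors. The guarantee needs only bounds on the noise. The size of the sets, however, depends on the realization, since noise values near the bounds exclude many states.

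Two lines of research concern this size.

- **Worst-case boundedness.** Cong, Wang and Zhou [2] analyzed the centralized filter through an observation-information tower. Li, Cong, Wang, Guay and Dong [1] extended the method to networks. They proved that the classical DSMF is bounded if, in every source component, the unobservable modes are marginally stable and those on the unit circle are driven by neither the noise nor the observable state. This relaxes the collective detectability used for distributed observers [4] and Kalman filters [5]. No converse is given in [1].

- **Convergence under random noise.** In parameter identification, the membership set shrinks to a point if the regressors are exciting and the noise visits its bounds [6], [7]. Nearly $1/k$ rates are known for linear systems with box noise [8]. There are extensions to convex noise sets [9] and to bilinear and analytic systems [10], [11]. These works estimate a constant parameter at one location. Distributed estimation of a constant parameter is studied in [12].

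The second line suggests that the condition of [1] could be too pessimistic on typical data. An unobservable integrator driven by a constant bias accumulates the bias error for $k$ steps, but that error may be only of order $1/k$. To our knowledge, this competition has not been analyzed, and neither has the effect of the graph on it. Our contributions, under the noise model of Section III, are as follows.

- We introduce the *coincidence index* $d$ of a source component. When the unobservable dynamics has spectral radius one, it gives the exact growth order of the classical DSMF on any fixed graph (Theorem 1). For uniform noise and $1\le d<\infty$, the mean diameter has order $k^{m-1/d}$, where $m$ is the size of the largest unobservable Jordan block on the unit circle.

- For uniform and similar noise, we give necessary and sufficient conditions for almost sure boundedness and for boundedness in mean (Theorem 2). The first is the condition of [1] in suitable coordinates, and the second is strictly weaker. The corresponding lower bounds, $\log\log k$ and $\sqrt k$, hold for every DSMF and are attained.

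- A finite index is at most linear in the graph diameter, and an example shows that it can equal the diameter (Theorem 3). Thus fusion by intersection can lose a power of $k$. For noise concentrated near its bounds, it can lose boundedness itself.

Several ideas have antecedents. The iterated logarithm is that of sample extremes [13]. The covering argument in Appendix B is of the kind used in [8], [9]. The linear identity in Appendix A is a parity relation [14]. The index is analogous to the size of a smallest stopping set in iterative decoding [15].

Sections II and III give the notation and the problem. Section IV states the general results, and Section V gives the example. Proofs are in the appendices.

## II. Preliminaries

### A. Notation

The Euclidean norm is $\|\cdot\|$, the diameter of a set is $D(\cdot)$, and sums of sets are Minkowski sums. The range of an uncertain variable $\mathbf x$ is $[\![\mathbf x]\!]$. Matrices are stacked by $\operatorname{col}$. Real subspaces are complexified whenever a complex eigenvalue is involved.

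The letters $c,c'$ denote positive constants that may change from line to line. They may depend on the model and the initial data, but not on $k$, $\varepsilon$ or the noise realization. We write $f_k\asymp g_k$ if $cg_k\le f_k\le c'g_k$ for all large $k$. In almost sure (a.s.) statements, the threshold for $k$ may be random.

## III. System Model and Problem Description

As in [1], the system and the measurement of sensor $i$ are
$$x_{k+1}=Ax_k+Bw_k,\qquad y_k^i=C_ix_k+v_k^i,\tag{1}$$
where $A\in\mathbb R^{n\times n}$ is nonsingular. The noise ranges are $[-1,1]^p$ and $[-1,1]^{q_i}$, with $q_i=0$ for a sensor that only relays. The initial state and the noises are unrelated, that is, their joint range is the product of their ranges. The initial range is compact, and the true $x_0$ is a fixed interior point of it.

A *sample* is one scalar component of some $w_k$ or $v_k^i$, and $k$ is its *time*. Samples are written $\xi_s$. The following assumption is used in all probabilistic statements.

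**Assumption 1.** The samples are independent. There are $\alpha,c_1,c_2>0$ such that, for every sample and both signs,
$$c_1\varepsilon^\alpha\le \mathbb P(\pm\xi_s>1-\varepsilon)\le c_2\varepsilon^\alpha,\qquad 0<\varepsilon\le1 .$$

Uniform and truncated Gaussian noises have $\alpha=1$. Symmetric beta laws give every $\alpha>0$.

The sensors communicate over a fixed directed graph. A *source component* is a strongly connected component that no outside edge enters. Its sensors receive nothing from the rest of the network, so **we fix one source component** from now on. Let $\Delta$ be its graph diameter and $C$ its stacked measurement matrix. Let $\mathcal M^i$ consist of $i$ and its in-neighbors. Put
$$\mathcal U=\bigcap_{t\ge0}\ker(CA^t),\qquad \mathcal R_t=\sum_{0\le r<t}A^r\operatorname{Im}B,\qquad \mathcal R=\mathcal R_n ,$$
with $\mathcal R_0=\{0\}$. Note that $A\mathcal U=\mathcal U$ and $A\mathcal R=\mathcal R$.

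**Definition 1.** A *DSMF* is any rule that gives sensor $i$ a belief $\mathcal B_i(\mathbf x_k)$, computed from measurements of the component up to time $k$, that contains $x_k$ for all admissible initial states and noises. It is *a.s. bounded* if $\limsup_kD(\mathcal B_i(\mathbf x_k))<\infty$ a.s. for all $i$. It is *bounded in mean* if $\limsup_k\mathbb E D(\mathcal B_i(\mathbf x_k))<\infty$ for all $i$.

Every belief contains the *posterior range*, the set of states consistent with all measurements of the component. Its diameter $D_{\rm c}(k)$ is therefore a lower bound for every DSMF.

To state the condition of [1], take a nonsingular $P=\operatorname{col}(P_o,P_{\bar o})$ with $\ker P_o=\mathcal U$. Write $P_{\bar o}A=\tilde A_{21}P_o+\tilde A_{\bar o}P_{\bar o}$ and $\tilde B_{\bar o}=P_{\bar o}B$.

**Condition (S).** For some such $P$, the powers of $\tilde A_{\bar o}$ are bounded, and every eigenvalue $\lambda$ of $\tilde A_{\bar o}$ with $|\lambda|=1$ satisfies
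$$\operatorname{rank}[\tilde A_{\bar o}-\lambda I\ \ \tilde B_{\bar o}\ \ \tilde A_{21}]=\operatorname{rank}(\tilde A_{\bar o}-\lambda I).\tag{2}$$

We ask how fast the beliefs must grow when (S) fails.

## IV. Growth Rates of Distributed Set-Membership Filtering

### A. Classical Distributed Set-Membership Filtering

The classical DSMF [1, Algorithm 1] starts from compact prior beliefs $\mathcal B_i^-(\mathbf x_0)\supseteq[\![\mathbf x_0]\!]$ and repeats update, fusion and prediction:
$$\begin{aligned}
\mathcal B_i^+(\mathbf x_k)&=\{x\in\mathcal B_i^-(\mathbf x_k):y_k^i-C_ix\in[-1,1]^{q_i}\},\\
\mathcal B_i(\mathbf x_k)&=\bigcap_{j\in\mathcal M^i}\mathcal B_j^+(\mathbf x_k),\\
\mathcal B_i^-(\mathbf x_{k+1})&=A\mathcal B_i(\mathbf x_k)+B[-1,1]^p .
\end{aligned}\tag{3}$$
Write $D_i(k)=D(\mathcal B_i(\mathbf x_k))$ for this filter. With one sensor that holds all of $C$ and starts from $[\![\mathbf x_0]\!]$, (3) returns the posterior range [3]. We call this the *centralized* case.

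Attach to each sample a closed interval $I_s\ni0$ of allowed perturbations. Let $I_k^w$ and $I_k^j$ be the products of the intervals attached to $w_k$ and to $v_k^j$. Consider
$$\begin{aligned}
\mathcal F_i(k)&=\bigcap_{j\in\mathcal M^i}\{e\in\mathcal F_j^-(k):-C_je\in I_k^j\},\\
\mathcal F_i^-(k+1)&=A\mathcal F_i(k)+BI_k^w .
\end{aligned}\tag{4}$$
The *true intervals* $I_s=[-1-\xi_s,1-\xi_s]$ and the initial sets $\mathcal B_i^-(\mathbf x_0)-x_0$ produce the error sets $\mathcal E_i(k)=\mathcal B_i(\mathbf x_k)-x_k$. These contain $0$.

Recursion (4) may be started at any time, from prior or from fused sets. Two properties follow by induction.

- **(P1)** It is monotone in its data, namely the starting sets and the intervals. Multiplying all data by a nonzero scalar multiplies the outputs by that scalar. The output for a sum of data contains the sum of the outputs.
- **(P2)** Intersecting all starting sets at time $t$ with $A^tx+\mathcal R$ intersects all sets at time $k\ge t$ with $A^kx+\mathcal R$.

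Property (P2) holds because $Ae+Bu\in A^{k+1}x+\mathcal R$ if and only if $e\in A^kx+\mathcal R$.

### B. Boundary Patterns and the Coincidence Index

**Definition 2.** A *pattern* $\sigma$ is a finite set of sample indices, each with a sign $\sigma_s=\pm1$. Its size is $|\sigma|$. Set $I_s^\sigma=(-\infty,0]$ if $\sigma_s=1$, $I_s^\sigma=[0,\infty)$ if $\sigma_s=-1$, and $I_s^\sigma=\mathbb R$ outside $\sigma$. Let $\mathcal K_i^\sigma(k)$ be the polyhedral cones produced by (4) from these intervals and $\mathcal F_i^-(0)=\mathbb R^n$.

The cones describe the small errors that survive when the samples in $\sigma$ sit at their bounds and all other samples are interior. Put
$$h=n+\Delta+1,\qquad \ell=n(n+\Delta).$$

**Lemma 1.** For each pattern $\sigma$ there is a polyhedral cone $\mathcal K^\sigma\supseteq\mathcal U+\mathcal R$ such that $\mathcal K_i^\sigma(k)=A^k\mathcal K^\sigma$ for every $i$, whenever $k$ exceeds the last time of $\sigma$ by at least $h$.

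*Proof:* See Appendix A. ∎

The errors that no pattern of at most $j$ samples can exclude form the set
$$\mathcal V_j=\bigcap_{|\sigma|\le j}\mathcal K^\sigma .\tag{5}$$
Let $\mathcal V_j^{\rm c}$ be the same set in the centralized case. Let $C_\flat$ consist of the rows of $C$ that vanish on $\mathcal R$. These are the measurements that the process noise never affects.

**Proposition 1.**

(a) The $\mathcal V_j$ form a nonincreasing chain of $A$-invariant subspaces, and $\mathcal V_j^{\rm c}\subseteq\mathcal V_j$.

(b) $\mathcal V_0=\mathbb R^n$ and $\mathcal V_1=\bigcap_{t\ge0}\ker(C_\flat A^t)$.

(c) $\mathcal V_j=\mathcal U+\mathcal R$ for $j\ge n+p\ell$.

(d) $\mathcal V_j=\bigcap_{0\le t<n}A^{-t}\mathcal S_j$, where $\mathcal S_j$ is the intersection in (5) over the finitely many patterns with times in $[0,jh]$.

*Proof:* See Appendix A. ∎

Let $\varrho$ be the spectral radius of $A|_{\mathcal U}$, with $\varrho=0$ if $\mathcal U=\{0\}$. If $\varrho<1$, then (3) is bounded for every realization [1, Corollary 1]. In every case, small initial errors in $\mathcal U$ are never excluded, so
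$$D_i(k)\ge D_{\rm c}(k)\ge c\,\|(A|_{\mathcal U})^k\|.\tag{6}$$
Thus every DSMF diverges exponentially if $\varrho>1$. In the remaining case $\varrho=1$, let $m$ be the size of the largest Jordan block of $A|_{\mathcal U}$ on the unit circle.

**Definition 3.** Let $\varrho=1$. A subspace $\mathcal V$ is *resonant* if there are $\lambda$ with $|\lambda|=1$, $\zeta\in\mathcal V$ and $u\in\mathbb C^p$ such that
$$z:=(A-\lambda I)\zeta+Bu\in\mathcal U,\qquad (A-\lambda I)^mz=0\ne(A-\lambda I)^{m-1}z.\tag{7}$$
The *coincidence index* is
$$d=\min\{j\ge0:\mathcal V_j\text{ is not resonant}\},$$
with $\min\emptyset=\infty$. The centralized index $d_{\rm c}$ is defined likewise from $\mathcal V_j^{\rm c}$.

By Proposition 1, $d$ can be found by finitely many polyhedral and linear-algebraic operations. Resonance passes to larger subspaces, so the proposition also gives
$$d=d_{\rm c}\ \text{ if }d_{\rm c}\in\{0,1,\infty\},\qquad 2\le d_{\rm c}\le d\le n+pn(n+\Delta)\ \text{ otherwise}.\tag{8}$$

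### C. Exact Growth Rates

**Proposition 2 (Upper Bound).** Let $\varrho=1$ and $1\le d<\infty$. For all large $k$, all $0<\varepsilon\le1$ and every $i$,
$$\mathbb P\Big(\max_{k\le t\le2k}D_i(t)>ck^{m-1}(1+k\varepsilon)\Big)\le c\exp(-c'k\varepsilon^{\alpha d}).$$

*Proof:* See Appendix B. ∎

Put $b=n+h$. A sample is *$\varepsilon$-extreme* if $|\xi_s|>1-\varepsilon$. A time $t$ is *$\varepsilon$-crowded* if at least $d$ such samples have times in $[t,t+db]$.

**Proposition 3 (Lower Bound).** Let $\varrho=1$ and $1\le d<\infty$. The following holds for all large $k$ and all $0<\varepsilon\le1$. If no time in $[0,k]$ is $\varepsilon$-crowded, and no $\varepsilon$-extreme sample has its time in $[0,n]\cup[k-h,k]$, then $D_i(k)\ge c\varepsilon k^m$ for every $i$.

*Proof:* See Appendix C. ∎

**Theorem 1 (Growth of the Classical DSMF).** Suppose that Assumption 1 holds and $\varrho=1$. Put $\beta=\alpha d$. Every sensor $i$ of the source component satisfies the following.

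(i) If $\beta<1$, then $D_i(k)\asymp k^{m-1}$ a.s., and $\mathbb ED_i(k)\asymp k^{m-1}$. If $d=0$, the first relation holds for every realization.

(ii) If $1\le\beta<\infty$, then $\mathbb ED_i(k)\asymp k^{m-1/\beta}$, and a.s.
$$c\le\limsup_{k\to\infty}\frac{D_i(k)}{k^{m-1/\beta}(\log\log k)^{1/\beta}}\le c'.$$

(iii) If $\beta=\infty$, then $D_i(k)\asymp k^m$ a.s., and $\mathbb ED_i(k)\asymp k^m$.

The same statements hold for $D_{\rm c}(k)$ with $\beta=\alpha d_{\rm c}$, and those lower bounds apply to every DSMF.

*Proof:* See Appendix D. ∎

### D. Limits of the Boundedness Condition

Let $\mathcal N_\lambda=\ker\operatorname{col}(A-\lambda I,C)$. For a subspace $\mathcal V$, let $T(\mathcal V)$ be the following test:
$$\begin{aligned}
\mathcal N_\lambda&=\{0\}&&\text{for }|\lambda|>1,\\
\mathcal N_\lambda\cap\big((A-\lambda I)\mathcal V+\operatorname{Im}B\big)&=\{0\}&&\text{for }|\lambda|=1.
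\end{aligned}$$

**Theorem 2 (Exact Boundedness Conditions).** Suppose that Assumption 1 holds with $\alpha=1$.

(i) Condition (S) is equivalent to $T(\mathbb R^n)$. If it holds, (3) is bounded for every realization. If it fails, every DSMF satisfies, at every sensor of the component,
$$\limsup_{k\to\infty}\frac{D(\mathcal B_i(\mathbf x_k))}{\log\log k}>0\quad\text{a.s.}$$

(ii) If $T(\mathcal V_1)$ holds, then (3) is bounded in mean and $D_i(k)=O(\log\log k)$ a.s. If it fails, every DSMF satisfies $\mathbb ED(\mathcal B_i(\mathbf x_k))\ge c\sqrt k$ for all large $k$, at every sensor of the component.

*Proof:* See Appendix E. ∎

The two tests differ. Consider a measured constant that drives an unmeasured integrator:
$$\theta_{k+1}=\theta_k,\qquad z_{k+1}=z_k+\theta_k,\qquad y_k=\theta_k+v_k .$$
Here $\mathcal V_1=\mathcal U$ is the $z$-axis, so $T(\mathcal V_1)$ holds while $T(\mathbb R^2)$ fails. Hence the order $\log\log k$ is attained. The order $\sqrt k$ is attained in Theorem 3 with $L=2$.

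**Remark 1.** Every sensor $i$ of the full network lies some number $r$ of hops downstream of a sensor $i'$ in a source component. As in [1, Appendix C], (3) gives $D_i(k)\le cD_{i'}(k-r)+c$. For $\alpha=1$, the whole network is therefore a.s. bounded, or bounded in mean, exactly when every source component passes the corresponding test.

**Remark 2.** If $T(\mathcal V_1)$ holds and (S) fails, the DSMF is bounded in mean for $\alpha=1$, while every Kalman filter diverges. To see this, let $x_0$ be independent of the noise and have positive definite covariance. The error of an affine estimator is an affine function of $(x_0,w,v)$. Since $d=m=1$, the trajectory (15) below gives a perturbation of $(x_0,w,v)$ of norm $O(\sqrt k)$ that changes no measurement and moves $x_k$ by at least $ck$. The linear part of the error thus has norm at least $c\sqrt k$. Assumption 1 bounds the noise variances from below, so the mean square error is at least $ck$.

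## V. An Example with a Graph-Dependent Exponent

By (8), the graph can affect the index only when $2\le d_{\rm c}<\infty$. Let $L\ge2$, and place sensors $0,\dots,L$ in order on an undirected path. Only the two end sensors measure:
$$\begin{gathered}
a_{k+1}=a_k+w_k,\qquad\theta_{k+1}=\theta_k,\qquad z_{k+1}=z_k+\theta_k,\\
y_k^0=a_k+\theta_k+v_k^0,\qquad y_k^L=a_k+v_k^L .
\end{gathered}\tag{9}$$

**Theorem 3.** System (9) on the path has $\varrho=m=1$, $d_{\rm c}=2$ and $d=L$. Consequently, under Assumption 1:

(i) If $\alpha=1$, then $\mathbb ED_{\rm c}(k)\asymp\sqrt k$, whereas $\mathbb ED_i(k)\asymp k^{1-1/L}$ at every sensor.

(ii) If $1/L<\alpha<1/2$, the posterior range is a.s. bounded. At every sensor, however, $D_i(k)$ is a.s. unbounded and $\mathbb ED_i(k)\asymp k^{1-1/(\alpha L)}$. Adding a link between sensors $0$ and $L$ makes (3) a.s. bounded.

*Proof:* See Appendix F. ∎

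The linear dependence on $\Delta$ in (8) is therefore sharp. The added link in (ii) changes neither the sensors of the source component nor $(A,B,C)$. Hence, for $\alpha<1/2$, no condition on these data alone characterizes a.s. boundedness of (3).

The loss is caused by the fusion rule. If the sensors forwarded raw measurements, each could compute the posterior range at time $k-\Delta$ and predict it forward. The resulting diameter would be at most $cD_{\rm c}(k-\Delta)+c$.

## VI. Conclusion

Under independent box noise with $\alpha=1$, the condition of [1] cannot be weakened for almost sure boundedness, whichever DSMF is used. For boundedness in mean it can be weakened exactly to $T(\mathcal V_1)$. Beyond that test, the growth exponent of the classical DSMF can depend on distances inside a source component. We have determined orders of growth but not the constants, and we have not treated curved noise ranges or time-varying graphs.

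## Appendix A: Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1:* Let $\tau$ be the last time of $\sigma$. For $k\ge\tau+1$,
$$\mathcal K_i^\sigma(k+1)=\bigcap_{j\in\mathcal M^i}\big(A\mathcal K_j^\sigma(k)+\operatorname{Im}B\big).$$
If all cones at time $k$ are invariant under translation by $\mathcal R_t$, those at time $k+1$ are invariant under translation by $\mathcal R_{t+1}$. From time $\tau+1+n$ on, they are therefore invariant under translation by $\mathcal R$, and the recursion becomes
$$\mathcal K_i^\sigma(k+1)=A\bigcap_{j\in\mathcal M^i}\mathcal K_j^\sigma(k).$$
After $\Delta$ more steps all cones agree, and afterwards they are only multiplied by $A$. They contain $\mathcal U$ at all times, because $C\mathcal U=\{0\}$ and $A\mathcal U=\mathcal U$. ∎

The next lemma follows an error backwards along one route through the graph. Its conclusion (11) is essentially [1, Proposition 3].

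**Lemma 2.** For each $i$ there are sensors $l_0,\dots,l_\ell$ with $\bigcap_{t=0}^{\ell}\ker(C_{l_t}A^t)=\mathcal U$ and the following property. In any run of (4), every $e\in\mathcal F_i(k+\ell)$ is the endpoint $e_\ell$ of a sequence satisfying
$$e_{t+1}=Ae_t+Bu_t,\qquad u_t\in I^w_{k+t},\qquad -C_{l_t}e_t\in I^{l_t}_{k+t}.\tag{10}$$
In particular, for every realization and all $k$,
$$\operatorname{dist}(e,\mathcal U)\le c\qquad\text{for }e\in\mathcal E_i(k).\tag{11}$$

*Proof:* Choose at most $n$ sensors whose individual unobservable subspaces intersect in $\mathcal U$. Take a walk with $l_t\in\mathcal M^{l_{t+1}}$ that stays at each of them for $n$ consecutive instants and ends at $l_\ell=i$. This fits into $\ell$ steps. Each individual unobservable subspace is invariant under $A$ and $A^{-1}$, which gives the kernel identity.

To obtain (10), unwind (4), selecting the term $j=l_t$ of the intersection at time $k+t$.

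The true intervals lie in $[-2,2]$. For them, (10) bounds all $C_{l_t}A^te_0$, hence $\operatorname{dist}(e_0,\mathcal U)$, hence $\operatorname{dist}(e_\ell,\mathcal U)$. Times before $\ell$ are covered by boundedness of the initial beliefs. ∎

*Proof of Proposition 1:*

(a) Reversing all signs of $\sigma$ negates $\mathcal K^\sigma$. So $\mathcal V_j$ is a symmetric convex cone, that is, a subspace. Delaying $\sigma$ by one step replaces $\mathcal K^\sigma$ by $A^{-1}\mathcal K^\sigma$, so $A\mathcal V_j\subseteq\mathcal V_j$. Monotonicity in $j$ is clear. By induction on time, the centralized cone lies in the cone of every sensor, which gives $\mathcal V_j^{\rm c}\subseteq\mathcal V_j$.

(b) A pattern without measurement samples has $\mathcal K^\sigma=\mathbb R^n$. Now let $\sigma$ be one measurement sample, with row $g$ of $C$ and time $\tau$. It imposes the constraint $\mathcal H=\{e:\pm ge\ge0\}$.

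At time $k\ge\tau$, each cone is either $\mathbb R^n$ or $A^{k-\tau}\mathcal H+\mathcal R_{k-\tau}$, and the measuring sensor has the latter. Hence $\mathcal K^\sigma=A^{-\tau}(\mathcal H+\mathcal R)$. This equals $A^{-\tau}\mathcal H$ if $g$ vanishes on $\mathcal R$, and $\mathbb R^n$ otherwise. Intersect over all rows, signs and times.

(c) Let $\phi$ be a row vector that vanishes on $\mathcal U+\mathcal R$. By Lemma 2, it is a combination of at most $n$ rows of the matrices $C_{l_t}A^t$. In (10) with $k=0$, substitute
$$A^te_0=e_t-\sum_{r<t}A^{t-1-r}Bu_r .$$
This expresses $\phi e_0$ as a fixed linear combination of at most $n$ entries of the vectors $-C_{l_t}e_t$ and the $p\ell$ entries of the $u_t$. These entries are perturbations of distinct samples.

Choose a pattern $\sigma$ on those samples whose signs make every term nonpositive. Then $\phi A^{-\ell}e=\phi e_0\le0$ for all $e\in\mathcal K_i^\sigma(\ell)$. Since $\mathcal K_i^\sigma(k)\subseteq A^{k-\ell}\mathcal K_i^\sigma(\ell)+\mathcal R$ for $k\ge\ell$, we get $\phi\le0$ on $\mathcal K^\sigma$. So $\phi$ vanishes on the subspace $\mathcal V_j$ when $j\ge n+p\ell$. Lemma 1 gives the reverse inclusion.

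(d) Suppose that $\sigma=\sigma'\cup\sigma''$, where $\sigma'$ ends at time $\tau$ and $\sigma''$ starts after time $t=\tau+h$. At time $t$, all cones of $\sigma$ equal $A^t\mathcal K^{\sigma'}$. This set contains the coset $A^tx+\mathcal R$ if $x\in\mathcal K^{\sigma'}$, and is disjoint from it otherwise. By (P2), $\mathcal K^\sigma=\mathcal K^{\sigma'}\cap\mathcal K^{\sigma''}$.

Thus (5) needs only patterns whose successive times differ by at most $h$. These are delays of patterns with times in $[0,jh]$, so $\mathcal V_j=\bigcap_{t\ge0}A^{-t}\mathcal S_j$. As in (a), $\mathcal S_j$ is a subspace. The Cayley–Hamilton theorem reduces the intersection to $t<n$. ∎

## Appendix B: Proof of Proposition 2

Since $i\in\mathcal M^i$, every $e_k\in\mathcal E_i(k)$ has a *history*: a sequence $e_t\in\mathcal E_i(t)$, $0\le t\le k$, with $e_{t+1}=Ae_t+Bu_t$ and $u_t\in[-2,2]^p$.

**Lemma 3.** Let $\varrho=1$ and $k\ge1$. Then $D_i(k)\le ck^m$ for every realization. If a subspace $\mathcal V\supseteq\mathcal U$ is not resonant, every history satisfies
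$$\|e_k\|\le ck^{m-1}S,\qquad S:=1+\sum_{t\le k}\operatorname{dist}(e_t,\mathcal V).\tag{12}$$

*Proof:* Let $\bar e_t$ be the orthogonal projection of $e_t$ onto $\mathcal U$. By (11),
$$e_t=\bar e_t+O(1),\qquad \bar e_{t+1}=A\bar e_t+O(1).$$
Also $\bar e_0=O(1)$. This proves the first claim and bounds the Schur stable component of $\bar e_t$.

Fix an eigenvalue $\lambda$ of $A|_{\mathcal U}$ with $|\lambda|=1$, and let $\Pi_\lambda$ be its spectral projection in $\mathcal U$. Put
$$Z_\lambda=(A-\lambda I)^{m-1}\Pi_\lambda,\qquad\mathcal W=(A-\lambda I)\mathcal V+\operatorname{Im}B .$$
If $z\in\mathcal U\cap\mathcal W$, then $z-\Pi_\lambda z\in(A-\lambda I)\mathcal U\subseteq\mathcal W$, so $\Pi_\lambda z\in\mathcal W$. Since $\mathcal V$ is not resonant, $Z_\lambda z=0$.

Hence $Z_\lambda$ extends to a linear map $\hat Z_\lambda:\mathbb C^n\to\operatorname{Im}Z_\lambda$ that vanishes on $\mathcal W$. It satisfies
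$$\|\hat Z_\lambda e_{t+1}-\lambda\hat Z_\lambda e_t\|=\|\hat Z_\lambda(A-\lambda I)e_t\|\le c\operatorname{dist}(e_t,\mathcal V).$$
Summing gives $\|Z_\lambda\bar e_t\|\le cS$ for $t\le k$.

The vectors $f_t^j=(A-\lambda I)^j\Pi_\lambda\bar e_t$ obey $f_{t+1}^j=\lambda f_t^j+f_t^{j+1}+O(1)$. Downward induction from $j=m-1$ gives $\|f_t^j\|\le ck^{m-1-j}S$ for $t\le k$. Take $j=0$ and sum over $\lambda$. ∎

We prove the proposition in three steps, with $\mathcal V=\mathcal V_d$.

*Step 1: A nearly attained pattern constrains all histories.* The polar cones of the $\mathcal K^\sigma$ with $|\sigma|\le d$ have a symmetric union, whose common kernel is $\mathcal V$. We can therefore choose from this union a finite symmetric set $\Phi$ of unit row vectors that spans the annihilator of $\mathcal V$. Each $\phi\in\Phi$ comes with a pattern $\sigma^\phi$ of size at most $d$ such that $\phi\le0$ on $\mathcal K^{\sigma^\phi}$. Choose an integer $H$ so that all these patterns have times in $[0,H-h]$.

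Run (4) from $\mathbb R^n$ with the intervals of $\sigma^\phi$, widening its half-lines to $(-\infty,1]$ and $[-1,\infty)$. The output at sensor $i$ and time $H$ is a polyhedron $\mathcal P$. For polyhedra containing $0$, taking recession cones commutes with linear images and preimages, sums and intersections [16, Sections 8 and 19]. The recession cone of $\mathcal P$ is thus $A^H\mathcal K^{\sigma^\phi}$. It follows that $\phi A^{-H}$ is bounded above on $\mathcal P$.

Let $X(\phi,\tau)$ be the event that every sample of $\sigma^\phi$, delayed by $\tau$, is at distance less than $\varepsilon$ from the bound prescribed by its sign. Its probability is at least $c\varepsilon^{\alpha d}$. On this event, (P1) gives $\mathcal E_i(\tau+H)\subseteq\varepsilon\mathcal P$. Since $\phi$ vanishes on $\mathcal R$, every history that reaches time $\tau+H$ then satisfies
$$\phi e_\tau=\phi A^{-H}e_{\tau+H}\le c\varepsilon.\tag{13}$$

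*Step 2: Enough patterns occur.* Let $\bar A$ be the map induced by $A$ on $\mathbb R^n/\mathcal V$, with the quotient norm. Let $\mathcal Q$ be its spectral subspace for the unit circle. Define
$$\|\eta\|_*=\max_{0\le\tau\le2k}\|\bar A^\tau\eta\|\quad(\eta\in\mathcal Q),\qquad \mathcal T=H\mathbb Z\cap[k/4,k/2].$$
The component of $\bar A^\tau\eta$ belonging to an eigenvalue $\lambda$ is $\lambda^\tau$ times a vector polynomial in $\tau$ of degree less than $n$. For large $k$, any subset containing at least half of $\mathcal T$ includes $n$ points at mutual distances at least $ck$. Lagrange interpolation bounds $\|\eta\|_*$ by a constant times the maximum of $\|\bar A^\tau\eta\|$ over those points.

Consequently, there is $\kappa\in(0,1)$, independent of $k$, with the following property. If $\|\eta\|_*=1$, then for at least half of the $\tau\in\mathcal T$, some $\phi\in\Phi$ has $\phi\bar A^\tau\eta\ge2\kappa$.

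Take a $\kappa$-net of the unit sphere of $\|\cdot\|_*$ with at most $(3/\kappa)^n$ points. For each net point, select one such $\phi$ at each such $\tau$. The corresponding events $X(\phi,\tau)$ involve disjoint time blocks, so they are independent. Outside an event of probability at most $(3/\kappa)^n\exp(-c'k\varepsilon^{\alpha d})$, at least one of them occurs for every net point. In that case, for every $\eta\in\mathcal Q\setminus\{0\}$,
$$\phi\bar A^\tau\eta\ge\kappa\|\eta\|_*\quad\text{for some }\phi\in\Phi,\ \tau\in\mathcal T\text{ such that }X(\phi,\tau)\text{ occurs}.\tag{14}$$

*Step 3: Bounding the diameter.* Assume (14), and take a history ending at a time $t\in[k,2k]$. Since $\mathcal R\subseteq\mathcal V$, its image in the quotient is an orbit of $\bar A$. By (11), this orbit is bounded on $[0,t]$.

Hence its stable and unstable components at time $\tau$ are $O(\gamma^\tau)$ and $O(\gamma^{t-\tau})$, for a fixed $\gamma<1$. Write its remaining component as $\bar A^\tau\eta$ with $\eta\in\mathcal Q$. Then (13) and (14) give $\|\eta\|_*\le c(\varepsilon+\gamma^{k/4})$. Therefore
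$$\sum_{\tau\le t}\operatorname{dist}(e_\tau,\mathcal V)\le c(1+k\varepsilon),$$
and (12) completes the proof. ∎

## Appendix C: Proof of Proposition 3

We first show that errors in $\mathcal V_j$ can pass any pattern of at most $j$ samples using proportionally small perturbations.

**Lemma 4.** Let $\sigma$ be a nonempty pattern with $|\sigma|\le j$ and times in $[n,T-h]$. There is a constant $\Gamma$ with the following property. For $x\in\mathcal V_j$ and $r\in\mathcal R$, put $\mu=\operatorname{dist}(x,\mathcal U)+\|r\|$. Start (4) from the fused sets $\mathcal F_i(0)=\{x\}$, and use the intervals $I_s^\sigma\cap[-\Gamma\mu,\Gamma\mu]$. Then $A^Tx+r\in\mathcal F_i(T)$ for every $i$.

*Proof:* First use the untruncated intervals $I_s^\sigma$. No sample before time $n$ is constrained, so $\mathcal F_i^-(n)=A^nx+\mathcal R$. By (P2) and Lemma 1,
$$\mathcal F_i(T)=A^T\mathcal K^\sigma\cap(A^Tx+\mathcal R)=A^Tx+\mathcal R .$$
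For a fixed pair $(x,r)$, unwinding (4) shows that the memberships $A^Tx+r\in\mathcal F_i(T)$ are witnessed by finitely many perturbation values. They therefore survive some finite truncation.

Choose one truncation level for all pairs $(\pm x',0)$ and $(0,\pm r')$, where $x'$ and $r'$ run through orthonormal bases of $\mathcal V_j\cap\mathcal U^\perp$ and $\mathcal R$. A pair $(x,0)$ with $x\in\mathcal U$ needs no perturbation at all. A general pair is the sum of one of these and a nonnegative combination of the basis pairs with total weight at most $\sqrt n\,\mu$. Apply (P1). ∎

The subspace $\mathcal V_{d-1}$ is resonant. With $\lambda,\zeta,u,z$ from (7), define
$$\hat e_t=\lambda^t\zeta+\sum_{r<t}\lambda^rA^{t-1-r}z=\lambda^t\zeta+\sum_{j<m}\binom{t}{j+1}\lambda^{t-1-j}(A-\lambda I)^jz .\tag{15}$$
By (7), $\hat e_{t+1}=A\hat e_t+B\lambda^tu$. This trajectory lies in $\mathcal V_{d-1}$ and stays at bounded distance from $\mathcal U$, so $C\hat e_t$ is bounded. Moreover, $\|\hat e_k\|\ge ck^m$ for large $k$. Let $e_t$ be its real or its imaginary part, whichever is larger at time $k$.

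Group the $\varepsilon$-extreme samples with times in $[0,k]$ into maximal clusters in which successive times differ by at most $b$. Since no time is crowded, each cluster has at most $d-1$ samples.

To a cluster with first time $t'$ and last time $t''$, assign the window $[t'-n,t''+h]$. The windows are disjoint and lie in $[0,k]$. With the signs of its samples, each cluster is a pattern as in Lemma 4, after a time shift. Only finitely many such patterns and window lengths are possible, so one $\Gamma$ serves for all of them.

The true interval of a sample that is not extreme contains $[-\varepsilon,\varepsilon]$. The true interval of a sample in a cluster $\sigma$ contains $I_s^\sigma\cap[-\varepsilon,\varepsilon]$.

Put $\delta=\kappa\varepsilon$ with a small constant $\kappa>0$. We claim that $\delta e_t\in\mathcal E_i(t)$ for all $i$, at every $t\le k$ that is not interior to a window. We argue by induction.

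- At $t=0$, this holds because $x_0$ is an interior point and no sample of time $0$ is extreme.
- A step outside the windows involves no extreme sample and needs only perturbations of size $O(\delta)$.
- Across a window $[t,t+T]$, apply Lemma 4 with $x=\delta e_t$ and $r=\delta(e_{t+T}-A^Te_t)\in\mathcal R$. Here $\mu=O(\delta)$, so $\Gamma\mu\le\varepsilon$ if $\kappa$ is small.

Thus $\mathcal E_i(k)$ contains both $0$ and $\delta e_k$, and $D_i(k)\ge c\varepsilon k^m$. ∎

## Appendix D: Proof of Theorem 1

*Step 1: Upper bounds.* For $d=0$, use (12) with $\mathcal V=\mathbb R^n$. For $d=\infty$, use the first claim of Lemma 3.

Let $1\le d<\infty$. Integrating Proposition 2 over $\varepsilon\in(0,1]$, and using $D_i(k)\le ck^m$, gives
$$\mathbb ED_i(k)\le c(k^{m-1}+k^{m-1/\beta}).$$
Next take $k=2^j$ and $\varepsilon^\beta=K2^{-j}\log j$. For a large constant $K$, the probabilities in Proposition 2 are summable. By the Borel–Cantelli lemma, a.s. for all large $t$,
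$$D_i(t)\le ct^{m-1}+ct^{m-1/\beta}(\log\log t)^{1/\beta}.$$
This proves all upper bounds. The lower bounds in (i) follow from (6).

*Step 2: Lower bounds in (ii).* By independence, a given time is $\varepsilon$-crowded with probability at most $c\varepsilon^\beta$. The hypothesis of Proposition 3 therefore fails with probability at most $c(k\varepsilon^\beta+\varepsilon^\alpha)$. For $\varepsilon=\kappa k^{-1/\beta}$ with a small constant $\kappa$, this is below $1/2$. Hence $\mathbb ED_i(k)\ge ck^{m-1/\beta}$.

For the almost sure bound, put
$$k_j=(j!)^2,\qquad\varepsilon_j^\beta=\kappa(\log j)/k_j .$$
Let $Y_j$ be the event that no time in $(k_{j-1}+db,k_j]$ is $\varepsilon_j$-crowded. These events involve disjoint sets of samples, so they are independent.

The event that a given time is not crowded is decreasing in the independent indicators of extremeness. By Harris's inequality [17], an intersection of decreasing events has probability at least the product of their probabilities. For small $\kappa$ and large $j$, this gives
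$$\mathbb P(Y_j)\ge(1-c\varepsilon_j^\beta)^{k_j}\ge1/j .$$
By the second Borel–Cantelli lemma, a.s. infinitely many $Y_j$ occur.

The remaining requirements of Proposition 3 at $(k_j,\varepsilon_j)$ fail with probability at most
$$c(k_{j-1}\varepsilon_j^\beta+\varepsilon_j^\alpha)\le c\Big(\frac{\log j}{j^2}+\Big(\frac{\log j}{k_j}\Big)^{1/d}\Big),$$
which is summable. So a.s. $D_i(k_j)\ge c\varepsilon_jk_j^m$ for infinitely many $j$. Since $\log\log k_j\sim\log j$, part (ii) follows.

*Step 3: Lower bounds in (iii).* By Proposition 1(c), $\mathcal U+\mathcal R$ is resonant. In (7), write $\zeta=\zeta_1+\zeta_2$ with $\zeta_1\in\mathcal U$ and $\zeta_2\in\mathcal R$. Then $z-(A-\lambda I)\zeta_1$ lies in the invariant subspace $\mathcal U\cap\mathcal R$. Its image $z'$ under $\Pi_\lambda$ lies there too, and
$$(A-\lambda I)^{m-1}z'=(A-\lambda I)^{m-1}z\ne0 .$$

Split time into blocks of $n+1$ instants. Call a block *free* if it has no $\varepsilon_0$-extreme sample. Fix $\varepsilon_0>0$ so small that each block is free with probability at least $1/2$. By the strong law of large numbers, a.s. there are at least $ck$ free blocks in $[0,k/2]$ for all large $k$.

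In each such block $[t-n,t]$, steer a trajectory from $0$ to $\delta\lambda^tz'$, and use zero input afterwards. Since $z'\in\mathcal R$, a small constant $\delta$ keeps its inputs and outputs below $\varepsilon_0$ in the block. Since $z'\in\mathcal U$, its later outputs vanish.

The real and imaginary parts of the sum of these trajectories therefore end in every $\mathcal E_i(k)$. The sum ends at
$$\delta\sum_t\lambda^tA^{k-t}z'=\delta\lambda^{k-m+1}\sum_t\binom{k-t}{m-1}(A-\lambda I)^{m-1}z'+O(k^{m-1}),$$
where $t$ runs over the ends of the free blocks in $[0,k/2]$. Its norm is at least $ck^m$ for large $k$. Fatou's lemma gives the bound in mean.

All arguments include the case of a single sensor, which proves the statements about $D_{\rm c}(k)$. ∎

## Appendix E: Proof of Theorem 2

Let $\mathcal V\supseteq\mathcal U$. A Jordan block of $A|_{\mathcal U}$ of size at least two has an eigenvector in $(A-\lambda I)\mathcal U$. Hence $T(\mathcal V)$ holds exactly when either $\varrho<1$, or $\varrho=m=1$ and $\mathcal V$ is not resonant.

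If $\varrho<1$, both tests hold and (3) is bounded. If $\varrho>1$, or if $\varrho=1$ and $m\ge2$, both tests fail and (6) gives at least linear growth.

Let $\varrho=m=1$. By (8), $T(\mathbb R^n)$ means $d=d_{\rm c}=0$, and $T(\mathcal V_1)$ means $d=d_{\rm c}\le1$. Their failures mean $d_{\rm c}\ge1$ and $d_{\rm c}\ge2$, respectively. All growth statements now follow from Theorem 1. It remains to compare (S) with $T(\mathbb R^n)$.

Suppose that (S) holds, so that $\varrho\le1$. Let $|\lambda|=1$ and $z=(A-\lambda I)\zeta+Bu\in\mathcal N_\lambda$. Then $P_oz=0$, and $P_{\bar o}z$ lies in the kernel of $\tilde A_{\bar o}-\lambda I$. By (2), it also lies in the range. The unit-circle eigenvalues of $\tilde A_{\bar o}$ are semisimple, so $z=0$. Thus $T(\mathbb R^n)$ holds.

Conversely, suppose that $T(\mathbb R^n)$ holds. The case $\varrho<1$ is immediate, so let $\varrho=m=1$. Take the maps $\hat Z_\lambda$ from the proof of Lemma 3 with $\mathcal V=\mathbb R^n$. Choose them real for real $\lambda$, and conjugate for conjugate eigenvalues.

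Their sum $Z$ is real and satisfies $ZA=AZ$ and $ZB=0$. On $\mathcal U$ it equals the unit-circle spectral projection $\Pi$, and its image is $\operatorname{Im}\Pi$. Let $Q$ be the orthogonal projection onto $\mathcal U$, and take
$$P_{\bar o}=Z+(I-\Pi)Q,$$
written in a basis of $\mathcal U$. This map is the identity on $\mathcal U$, so $P$ is nonsingular and $\tilde A_{\bar o}=A|_{\mathcal U}$ has bounded powers.

Since $\Pi P_{\bar o}=Z$, we have $\Pi\tilde A_{21}=0$ and $\Pi\tilde B_{\bar o}=0$. The columns of these two matrices thus lie in the stable subspace of $\tilde A_{\bar o}$. That subspace is contained in the range of $\tilde A_{\bar o}-\lambda I$ for $|\lambda|=1$, which proves (2). ∎

## Appendix F: Proof of Theorem 3

In (9), $\mathcal U$ is the $z$-axis and $\mathcal R$ is the $a$-axis, so $\varrho=m=1$. The space $\mathbb R^3$ is resonant, and the plane $\mathcal U+\mathcal R=\{\theta=0\}$ is not. Each $\mathcal V_j$ is one of these two spaces. Hence $d$ is the least size of a pattern with $\mathcal K^\sigma\ne\mathbb R^3$. Below, $(a,\theta,z)$ denote error coordinates.

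*Step 1: The centralized index.* Neither measurement row vanishes on $\mathcal R$, so $d_{\rm c}\ge2$ by Proposition 1(b). Two simultaneous measurement samples can impose $a\ge0$ and $a+\theta\le0$, and hence $\theta\le0$. Thus $d_{\rm c}=2$. The same pattern gives $d=2$ when sensors $0$ and $L$ are linked.

*Step 2: $d\le L$.* Let the sample $v_0^L$ impose $a\ge0$. Give the $L-2$ samples $w_0,\dots,w_{L-3}$ the interval $[0,\infty)$, so that prediction preserves this inequality. It then holds in the fused cone of sensor $L-1-t$ at time $t$, for $0\le t\le L-2$.

Let $v_{L-2}^0$ impose $a+\theta\le0$. At time $L-2$, sensor $1$ obtains $\theta\le0$, and it keeps this inequality afterwards. The pattern has $L$ samples.

*Step 3: $d\ge L$.* Suppose that $\mathcal K^\sigma\ne\mathbb R^3$. Since $\mathcal K^\sigma$ is a convex cone containing $\{\theta=0\}$, some value $\vartheta$ of $\theta$ is eventually excluded from all cones. The cones are invariant under translation in $z$, so their slices at $\theta=\vartheta$ are described by intervals of $a$.

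On these intervals, (4) acts as follows.

- A measurement sample in $\sigma$ creates an endpoint. Its value is $-\vartheta$ at sensor $0$ and $0$ at sensor $L$.
- Fusion intersects the intervals of neighboring sensors.
- Prediction preserves lower endpoints only if $w_t$ has sign $-1$ in $\sigma$, and upper endpoints only if it has sign $+1$. All other endpoints become infinite.

Consider the first time $k$ at which the fused interval of some sensor $i$ is empty. Among the constraints intersected there, a lower endpoint exceeds an upper endpoint. Surviving endpoints keep their values, so one of the two was created by sensor $0$ and the other by sensor $L$.

They cannot both have been created before time $k$, since $w_{k-1}$ has at most one sign. So one was created at time $k$, within distance $1$ of $i$. The other was created at a time $r\le k$, within distance $k-r+1$ of $i$. Therefore $L\le k-r+2$.

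The second endpoint has survived, so $\sigma$ contains $w_r,\dots,w_{k-1}$ as well as the two measurement samples. Hence $|\sigma|\ge k-r+2\ge L$.

This proves $d=L$. Statements (i) and (ii) follow from Theorem 1. ∎
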